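\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Op}{O_{\prec}}
\newcommand{\bx}{\bar{x}}
\newcommand{\hx}{\hat{x}}
\newcommand{\tX}{\tilde{X}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algor}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\title{\bf An Asymptotically Bayes-Optimal Objective for Smoothing Densely Sampled Hierarchical Systems with State-Dependent Covariances}
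\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimization-based Kalman smoothers handle state-dependent covariance matrices by adding their log determinants to a least squares objective. We ask whether the minimizer is a good estimate when $N\to\infty$ measurements are taken on a fixed time interval. We study smooth hierarchical systems with uniformly positive definite covariances. The state is a chain of blocks with independent driving noises. On a given box, the first block is identified by the measurement distribution, and each later block by the process covariance of its predecessor. We show that the maximum a posteriori estimate over the box is inconsistent whenever the determinant of the process covariance varies there. We then replace that log determinant by an explicit sum of nuclear norms, which keeps the block tridiagonal structure. While the state is inside the box, every global minimizer of the new nonconvex objective asymptotically attains the Bayes mean square error in every block, constant included. Under a finite-dimensional monotonicity condition the same holds for every stationary point, and hence for the cluster points of a Gauss-Newton method started anywhere.
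\end{abstract}

\section{Introduction}

For a linear Gaussian system, the smoother of \cite{kalman,RTS} solves a least squares problem and also minimizes the mean square error. The first property has been carried over to nonlinear \cite{Bell94}, constrained \cite{BBP} and robust \cite{ABBP} models. Aravkin and Burke \cite{AB} carried it over to covariances that depend on the state. Their {\it maximum a posteriori} (MAP) objective contains log determinant terms, and their generalized Gauss-Newton method finds stationary points by block tridiagonal linear algebra. One of their motivations is a process noise level governed by part of the state. Their analysis does not address the second property, statistical optimality.

There are reasons for doubt. Even for constant covariances, the limit of the MAP path depends on the discretization \cite{Dutra}. For state-dependent process noise, Thygesen and Kristensen \cite{TK} show by example that the mode is drawn toward regions of low noise. When the unknown noise level is a constant parameter, the classical remedy is to integrate out the states and maximize the marginal likelihood \cite{Bell00}. When it is a path with a hidden noise level of its own, as in hierarchical volatility models \cite{Mathys}, the required integrals are no longer Gaussian.

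Optimality results for dense or precise measurements concern other kinds of estimators. Picard \cite{Picard91} proved efficiency of the extended Kalman filter in small noise, and Nelson \cite{Nelson} constructed asymptotically optimal ARCH smoothers. The use of quadratic variation to reveal hidden components is studied in \cite{Picard93,CKX}. The Fisher information about the covariance of a noisily observed diffusion was found in \cite{GJ,Reiss,BHMR}. Optimization guarantees for MAP paths are given in \cite{WJD} under a condition that implies strong convexity. We know of no earlier objective, made of terms coupling only neighboring states, whose minimizer has been proved to match the Bayes error for hidden process noise levels.

In this paper we give such an objective for hierarchical systems of any depth. The log determinant of the measurement covariance stays. That of the process covariance is replaced by a sum of nuclear norms with much smaller weights. We prove that global minimizers are asymptotically Bayes-optimal in every block, and that under a monotonicity condition all stationary points are. We also prove that the MAP estimate is inconsistent when the determinant of the process covariance varies, and that consistency forces the form of each new term. The results assume nondegenerate noise and identifiability on a box, and apply while the state is inside that box.

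Section~\ref{sec:model} states the model. Section~\ref{sec:main} gives the objective, the main theorem and the algorithm, and Section~\ref{sec:nec} shows that the correction is necessary. Section~\ref{sec:structure} describes the structure behind these results, and Section~\ref{sec:ex} works out an example. Proofs are in the appendix.

\section{Kalman Smoothing with Hierarchical State-Dependent Uncertainty}
\label{sec:model}

Split the state into blocks $x=(x^1,\dots,x^L)\in\mathbb{R}^n$, and write $x^{\le j}$, $x^{>j}$ for groups of blocks. The true state $X$ starts at a deterministic point, and for $k=0,\dots,N-1$
\begin{equation}\label{model}
\begin{aligned}
X^j_{k+1}&=X^j_k+N^{-1}g_j(X^j_k,X^{j+1}_k)+N^{-1/2}\sigma_j(X^j_k,X^{j+1}_k)\,w^j_k,\\
z_k&=h(X^1_k)+R(X^1_k)^{1/2}v_k .
\end{aligned}
\end{equation}
Here $\sigma_j=Q_j^{1/2}$ is the symmetric square root, the $w^j_k$ and $v_k$ are independent standard Gaussian vectors, and the argument $x^{L+1}$ is absent. The matrices $Q_j$ and $R$ may be full. Put $g=(g_j)$ and $Q=\mathrm{diag}(Q_j)$, and let $\mathbf{p}(z|x^1)$ be the measurement density. We write $\partial_j$ for the derivative in $x^j$.

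Estimates take values in a compact box $\cB=\cB_1\times\dots\times\cB_L$ with nonempty interior. Two assumptions are in force throughout.
\begin{enumerate}
\item[(H1)] The functions $g,Q,h,R$ are smooth, with bounded derivatives of every order $\ge1$. The matrices $Q$ and $R$ are bounded and uniformly positive definite.
\item[(H2)] The map $x^1\mapsto(h,R)$ is injective with injective derivative on $\cB_1$. For $j<L$ and each $x^j\in\cB_j$, the same holds for $x^{j+1}\mapsto Q_j(x^j,x^{j+1})$ on $\cB_{j+1}$.
\end{enumerate}
The case $L=1$ is a fully measured system with state-dependent $Q$ and $R$. For $L=2$ the second block is a hidden process noise level.

With $\|u\|_A^2=u^TAu$, let
\[
J_0(x)=\sum_{k=0}^{N-1}\Big(-\log\mathbf{p}(z_k|x^1_k)+\frac N2\big\|x_{k+1}-x_k-N^{-1}g(x_k)\big\|^2_{Q(x_k)^{-1}}\Big).
\]
This already contains the terms $\frac12\log\det R$. Up to a constant, the extended MAP objective of \cite{AB} for this model is
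\begin{equation}\label{MAP}
K(x)=J_0(x)+\frac12\sum_{k=0}^{N-1}\log\det Q(x_k).
\end{equation}
We leave $x_0$ free; fixing it would not affect any result. A path is {\it feasible} if every $x_k$ lies in $\cB$.

The natural time scale and error scale of block $j$ are
\[
\tau_j=N^{-2^{-j}},\qquad \eps_j=\tau_j^{1/2}=\tau_{j+1},
\]
with $\tau_0=1/N$. We also index sequences by the time $t=k/N$. Such a time is {\it $\rho$-interior} if $t\in[\rho,1-\rho]$ and $\cB$ contains the ball of radius $\rho$ about $X_t$. An event has {\it overwhelming probability} if its complement has probability $O(N^{-q})$ for every $q$. We write $Y\prec a$, or $Y=\Op(a)$, if for every $\kappa>0$ we have $|Y|\le N^\kappa a$ with overwhelming probability.

\section{Corrected Formulation and Algorithm}
\label{sec:main}

Let $\cI_1(x^1)$ be the Fisher information matrix of one measurement. Define recursively
\begin{equation}\label{cascade}
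S_j=\big(\cI_j^{1/2}Q_j\cI_j^{1/2}\big)^{1/2},\qquad
a^T\cI_{j+1}a=\tfrac12\tr\big(S_j^{-1}(\partial_{j+1}S_j[a])^2\big),
\end{equation}
and put
\[
U_j=\tfrac12\tr S_j,\qquad \Sigma_j=\tfrac12\cI_j^{-1/2}S_j\cI_j^{-1/2}.
\]
By (H2), $\cI_j$ and $S_j$ are smooth and positive definite on a neighborhood of $\cB$. The first depends on $x^{\le j}$ and the second on $x^{\le j+1}$. Note that $2U_j$ is the nuclear norm of $\cI_j^{1/2}Q_j^{1/2}$. The {\it corrected objective} is
\begin{equation}\label{J}
J(x)=J_0(x)+\sum_{j=1}^{L-1}\frac1{N\tau_j}\sum_{k=0}^{N-1}U_j(x_k).
\end{equation}
For $L=1$ the term $\log\det Q$ is simply deleted.

The first correction has a classical origin. If the coefficients are constant, integrating out $x^1$ turns the term for $Q_1$ in \eqref{MAP} into the log determinant of a marginal likelihood \cite{Bell00}. To leading order this equals $\frac1{4\pi}\int\log\det(\Id+NS_1^2/\lambda^2)\,d\lambda=N^{1/2}U_1$. We will show that this expression can be used pointwise along an unknown path, and iterated through the hierarchy, with no asymptotic loss.

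For $x\in\cB$ and $y\in\cB_j$ we define a divergence $V_j(x,y)$. Let $V_1(x,y)$ be the Kullback-Leibler divergence $\mathrm{KL}(\mathbf{p}(\cdot|x^1)\,\|\,\mathbf{p}(\cdot|y))$, and let
\begin{equation}\label{V}
V_{j+1}(x,y)=\tfrac14\tr\big(S^{-1}(S-S_0)^2\big),\qquad S=S_j(x^{\le j},y),\quad S_0=S_j(x).
\end{equation}
By (H2) and compactness, $V_j(x,y)$ is comparable to $|y-x^j|^2$. Its Hessian in $y$ at $x^j$ is $\cI_j(x)$. We write $\nabla V_j$ for the gradient in $y$. The following condition is needed only for statements about stationary points.
\begin{enumerate}
\item[(M)] For all $j$, all $x\in\cB$ and all $y\in\cB_j$ with $y\ne x^j$, we have $\nabla V_j(x,y)\cdot(y-x^j)>0$, and $2Q_j(x)-\partial_jQ_j(x)[x^j-y]$ is positive definite.
\end{enumerate}
The first quantity is then at least $c|y-x^j|^2$. Condition (M) does not involve $N$ or the data. It holds on every sufficiently small box, and on boxes of any size for the models of Section~\ref{sec:ex}. A feasible path $x$ is {\it stationary} if $J'(x)(\tilde x-x)\ge0$ for all feasible $\tilde x$.

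\begin{theorem}[Optimality]\label{thm:main}
Assume (H1) and (H2). Let $\hx$, a measurable function of $z$, be a global minimizer of $J$ over feasible paths. If (M) holds, $\hx$ may be any stationary point. Fix $j\le L$.
\begin{enumerate}
\item[(i)] For every $\rho>0$, the maximum of $|\hx^j_t-X^j_t|$ over $\rho$-interior times is $\Op(\eps_j)$.
\item[(ii)] Let $t$ be the grid time nearest to a fixed point of $(0,1)$, let $a$ be a vector, and let $\psi\ge0$ be Lipschitz with compact support in the interior of $\cB$. For an estimator $\theta=\theta(z)$ put
\[
\mathcal{R}(\theta)=\tau_j^{-1}\,\E\big[\psi(X_t)(\theta-a\cdot X^j_t)^2\big].
\]
Then, with the infimum taken over all estimators,
\[
\mathcal{R}(a\cdot\hx^j_t)=\E\big[\psi(X_t)\,a^T\Sigma_j(X_t)a\big]+o(1)=\inf_\theta\mathcal{R}(\theta)+o(1).
\]
\end{enumerate}
\end{theorem}

The new terms are smooth functions of a single $x_k$, so the linear algebra of \cite{AB} is unchanged. Let $\Psi(x)$ be the Jacobian of the weighted residuals in $J_0$. The matrix $\Psi^T\Psi$ is block tridiagonal.

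\begin{algor}[Gauss-Newton method for $J$]\label{alg}
Choose a feasible path $x$, a number $\mu>0$, and $\alpha,\gamma\in(0,1)$.
\begin{enumerate}
\item (Direction) Find $d$ minimizing $J'(x)d+\frac12d^T(\mu\Id+\Psi^T\Psi)d$ subject to $x+d$ being feasible. Stop if $d=0$.
\item (Line search) Let $s$ be the largest of $1,\gamma,\gamma^2,\dots$ with $J(x+sd)\le J(x)+\alpha sJ'(x)d$.
\item (Update) Replace $x$ by $x+sd$ and go to Step 1.
\end{enumerate}
\end{algor}

This is a scaled gradient projection method on a compact convex set. For fixed $N$ its scaling matrices are bounded and uniformly positive definite, so its terminal point or cluster points are stationary \cite[Section 2.3]{Bertsekas}.

\begin{corollary}
Under (H1), (H2) and (M), Theorem~\ref{thm:main} applies to any measurably selected terminal or cluster point of Algorithm~\ref{alg}, whatever the starting path.
\end{corollary}

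\begin{remark}
Step 1 is a bound-constrained quadratic program with a block tridiagonal Hessian. Each Newton step of an interior point method for it costs $O(n^3N)$, as in \cite{BBP}. The cost of evaluating $U_j$ at one point does not depend on $N$. We do not bound the number of iterations.
\end{remark}

\section{Necessity of the Correction}
\label{sec:nec}

Say that an estimate $\hx$ is {\it inconsistent at} an interior point $x_*$ of $\cB$ if there are $r,c>0$ with the following property. For each fixed closed interval $I\subset(0,1)$ of positive length, with overwhelming probability, if $|X_t-x_*|\le r$ throughout $I$ then the average of $|\hx_t-X_t|$ over $I$ is at least $c$. The premise has probability bounded away from zero as $N\to\infty$, since \eqref{model} converges in law to a uniformly elliptic diffusion.

\begin{theorem}\label{thm:nec}
Assume (H1) and (H2), and let $x_*$ be an interior point of $\cB$.
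\begin{enumerate}
\item[(a)] If $\nabla\det Q(x_*)\ne0$, every global minimizer of the MAP objective $K$ over feasible paths is inconsistent at $x_*$.
\item[(b)] For one $j<L$, replace $U_j$ in \eqref{J} by $U_j+W$, where $W$ is a smooth function of $x^{\le j+1}$. If $\partial_{j+1}W(x_*)\ne0$, every global minimizer over feasible paths is inconsistent at $x_*$. If $\partial_{j+1}W\equiv0$ on $\cB$, Theorem~\ref{thm:main} remains true.
\end{enumerate}
\end{theorem}

So, given the other terms, consistency determines $U_j$ up to a function of $x^{\le j}$. Part (a) also holds, with the same proof, if $Q$ is evaluated at the end of each step as in \cite{AB}.

\section{Structure of the Corrected Smoothing Objective}
\label{sec:structure}

We use the discrete calculus
\[
\dot y_t=N(y_{t+1/N}-y_t),\qquad y'_t=N(y_t-y_{t-1/N}),\qquad \int_Iy=\frac1N\sum_{t\in I}y_t ,
\]
in which $\int\dot\beta\cdot y=-\int\beta\cdot y'$ for decaying $\beta$. Intervals are half-open with endpoints on the grid, and lengths are rounded to the grid when necessary. H\"older constants refer to the exponent $1/2$. Put $\omega^j=N^{1/2}w^j$. Uniformly in $I$ we have $\int_I\omega^j\prec|I|^{1/2}$, and $X$ has H\"older constant $\Op(1)$.

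The momentum of block $j$ is $p^j=Q_j(x)^{-1}(\dot x^j-g_j(x))$. For a variation $D$ of block $j$,
\[
J'(x)D=\int\big(p^j\cdot\dot D+(F^j+G^j)\cdot D\big),
\]
where $F^1=-N\nabla\log\mathbf{p}(z|x^1)$ and
\begin{equation}\label{force}
F^{j+1}=-\tfrac12\partial_{j+1}Q_j(p^j,p^j)-(\partial_{j+1}g_j)^Tp^j+\tau_j^{-1}\partial_{j+1}U_j .
\end{equation}
Here $\partial Q(p,p)$ is the gradient of $p^TQp$ with $p$ fixed. The remainder $G^j$ comes from $Q_j$, $g_j$ and the $U_i$ with $i\ge j$, and $|G^j|\le C(|p^j|^2+\tau_j^{-1})$. Where $x^j$ is off the boundary of $\cB_j$, stationarity gives
\begin{equation}\label{EL}
(p^j)'=F^j+G^j .
\end{equation}
By \eqref{force}, the squared momentum of block $j$ plays the role of a measurement for block $j+1$. The term $U_j$ removes its bias.

To make this precise, extend the noises to all integer $k$ and freeze the state at a point $x\in\cB$. For $y\in\cB_1$ let
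\[
\eta^1_t(x,y)=-\nabla_y\log\mathbf{p}\big(h(x^1)+R(x^1)^{1/2}v_t\,\big|\,y\big)-\nabla V_1(x,y).
\]
Given $\eta^j$, put $\xi^j(x)=-\tau_j^{-2}\eta^j(x,x^j)$. For $y\in\cB_{j+1}$ let $(e^j,\pi^j)(x,y)$ be the time-stationary solution of the linear smoothing equations
\begin{equation}\label{frozen}
\dot e=\sigma_j(x)\omega^j-Q_j(x^j,y)\pi,\qquad \pi'=-\tau_j^{-2}\cI_j(x)e-\xi^j(x).
\end{equation}
Finally, let $\eta^{j+1}_t(x,y)$ be $-\frac12\tau_j\,\partial_yQ_j(x^j,y)(\pi^j_t,\pi^j_t)$ minus its mean. We omit $y$ from $e^j$ and $\pi^j$ when $y=x^{j+1}$. For $j=L$ there is no $y$.

\begin{lemma}\label{lem:frozen}
Uniformly in $(x,y)$, in $t\in[0,1]$ and in intervals $I\subset[0,1]$,
\begin{equation}\label{noise}
\eta^j_t\prec1,\qquad \int_I\eta^j\prec\tau_j|I|^{1/2},\qquad e^j_t\prec\eps_j,\qquad \pi^j_t\prec\eps_j^{-1},
\end{equation}
and the same bounds hold for derivatives in $(x,y)$. Moreover $\Cov(e^j_t(x))=\tau_j(\Sigma_j(x)+O(\tau_j))$, and for $j<L$
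\begin{equation}\label{mean}
-\tfrac12\tau_j\,\E\,\partial_yQ_j(x^j,y)(\pi^j_t,\pi^j_t)+\partial_yU_j(x^{\le j},y)=\nabla V_{j+1}(x,y)+O(\tau_j).
\end{equation}
\end{lemma}

Call a feasible path {\it $j$-optimal} if $x^{\le j}$ minimizes $J$ with $x^{>j}$ held fixed. Under (M), require only that $x^{\le j}$ be stationary for that problem. Every feasible path is $0$-optimal, and a $j$-optimal path is $(j-1)$-optimal. In a statement about block $j$, {\it near $t$} means within $C\tau_j\log^2N$ of $t$. The constant $C$ is arbitrary, and may be larger in a hypothesis than in the conclusion.

\begin{proposition}\label{prop}
For each $\rho>0$ the following hold, simultaneously for all $\rho$-interior times $t$ and all paths described. Here $H\ge1$.
\begin{enumerate}
\item[$(\mathrm F_j)$] If $x$ is $(j-1)$-optimal and $x^j$ has H\"older constant at most $H$ near $t$, then
\[
\tau_j^2F^j_t=\nabla V_j(X_t,x^j_t)+\eta^j_t(X_t,x^j_t)+\Op(H\tau_j).
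\]
\item[$(\mathrm A_j)$] If $x$ is $j$-optimal, then $x^j_t-X^j_t\prec\eps_j$ and $p^j_t\prec\eps_j^{-1}$.
\item[$(\mathrm L_j)$] Let $x$ be $j$-optimal. Let $\bx\in\cB$ and $y\in\cB_{j+1}$ satisfy $\bx-X_t\prec\eps_j$ and $|x^{j+1}-y|\le H\eps_j$ near $t$. Then near $t$
\[
X^j-x^j-e^j(\bx,y)\prec H\tau_j,\qquad p^j-\pi^j(\bx,y)\prec H,
\]
and the last difference has H\"older constant $\Op(H/\eps_j)$.
\end{enumerate}
\end{proposition}

A relative error $\eps_j$ in block $j$ produces a relative error $\eps_{j+1}$ in block $j+1$. This is what allows an induction through any number of blocks.

\section{An Example}
\label{sec:ex}

Take two scalar blocks $(u,\lambda)$ with $g=0$, $h(u)=u$, $R=r$, $Q_2=q$, and $Q_1=e^\lambda$ on the box. Then $S_1=(e^\lambda/r)^{1/2}$, and $\cI_2=S_1/8$ is the information found in \cite{GJ}. Up to a constant,
\[
J=\sum_k\left(\frac{(z_k-u_k)^2}{2r}+\frac{N(u_{k+1}-u_k)^2}{2e^{\lambda_k}}+\frac{N(\lambda_{k+1}-\lambda_k)^2}{2q}+\frac{e^{\lambda_k/2}}{2\sqrt{Nr}}\right).
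\]
The MAP objective has $\lambda_k/2$ as its last term. By Theorem~\ref{thm:nec}, both using that term and having no last term give inconsistent estimates. With the displayed term, every stationary point attains the asymptotically optimal mean square errors
\[
\tfrac12(re^\lambda)^{1/2}N^{-1/2}\ \text{ for }u,\qquad (2q)^{1/2}(re^{-\lambda})^{1/4}N^{-1/4}\ \text{ for }\lambda .
\]

Indeed, (M) holds for any chain of scalar blocks satisfying (H2) in which $R$ is constant and $Q_j$ does not depend on $x^j$. In that case $\nabla V_1=(h(y)-h(x^1))h'(y)/R$ and $\nabla V_{j+1}=\frac14(1-S_0^2/S^2)\partial_yS$ have the required signs. It also holds for two vector blocks when $h$ is linear, $R$ and $Q_2$ are constant, and $S_1$ is an affine function of $x^2$ alone, because \eqref{V} is convex in $S$.

\section{Conclusions}

For densely sampled hierarchical systems, the log determinant of the process covariance biases the MAP smoother, and the terms in \eqref{J} are the right replacement. With them, a single optimization problem having the sparsity of the classical smoother is again optimal in mean square, now in the limit $N\to\infty$. Our results do not cover noise that is correlated across blocks, feedback from earlier blocks into later ones, or degenerate models such as the integrated Brownian motion simulated in \cite{AB}. For deep blocks the asymptotic regime may require very large $N$.

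\begin{thebibliography}{99}\small
\bibitem{ABBP} A. Y. Aravkin, B. M. Bell, J. V. Burke and G. Pillonetto. An $\ell_1$-Laplace robust Kalman smoother. {\it IEEE Trans. Automat. Control} 56, 2011.
\bibitem{AB} A. Y. Aravkin and J. V. Burke. Smoothing dynamic systems with state-dependent covariance matrices. arXiv:1211.4601.
\bibitem{Bell94} B. M. Bell. The iterated Kalman smoother as a Gauss-Newton method. {\it SIAM J. Optim.} 4, 1994.
\bibitem{Bell00} B. M. Bell. The marginal likelihood for parameters in a discrete Gauss-Markov process. {\it IEEE Trans. Signal Process.} 48, 2000.
\bibitem{BBP} B. M. Bell, J. V. Burke and G. Pillonetto. An inequality constrained nonlinear Kalman-Bucy smoother by interior point likelihood maximization. {\it Automatica} 45, 2009.
\bibitem{Bertsekas} D. P. Bertsekas. {\it Nonlinear Programming}, 2nd ed. Athena Scientific, 1999.
\bibitem{BHMR} M. Bibinger, N. Hautsch, P. Malec and M. Rei\ss. Estimating the quadratic covariation matrix from noisy observations: local method of moments and efficiency. {\it Ann. Statist.} 42, 2014.
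\bibitem{CKX} D. Crisan, M. Kouritzin and J. Xiong. Nonlinear filtering with signal dependent observation noise. {\it Electron. J. Probab.} 14, 2009.
\bibitem{Dutra} D. A. Dutra, B. O. S. Teixeira and L. A. Aguirre. Maximum a posteriori state path estimation: discretization limits and their interpretation. {\it Automatica} 50, 2014.
\bibitem{GJ} A. Gloter and J. Jacod. Diffusions with measurement errors. I. Local asymptotic normality. {\it ESAIM Probab. Statist.} 5, 2001.
\bibitem{Janson} S. Janson. {\it Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{kalman} R. E. Kalman. A new approach to linear filtering and prediction problems. {\it J. Basic Eng.} 82, 1960.
\bibitem{Mathys} C. Mathys, J. Daunizeau, K. J. Friston and K. E. Stephan. A Bayesian foundation for individual learning under uncertainty. {\it Front. Hum. Neurosci.} 5, 2011.
\bibitem{Nelson} D. B. Nelson. Asymptotically optimal smoothing with ARCH models. {\it Econometrica} 64, 1996.
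\bibitem{Picard91} J. Picard. Efficiency of the extended Kalman filter for nonlinear systems with small noise. {\it SIAM J. Appl. Math.} 51, 1991.
\bibitem{Picard93} J. Picard. Estimation of the quadratic variation of nearly observed semimartingales with application to filtering. {\it SIAM J. Control Optim.} 31, 1993.
\bibitem{RTS} H. E. Rauch, F. Tung and C. T. Striebel. Maximum likelihood estimates of linear dynamic systems. {\it AIAA J.} 3, 1965.
\bibitem{Reiss} M. Rei\ss. Asymptotic equivalence for inference on the volatility from noisy observations. {\it Ann. Statist.} 39, 2011.
\bibitem{TK} U. H. Thygesen and K. Kristensen. Inference in stochastic differential equations using the Laplace approximation: demonstration and examples. arXiv:2503.21358.
\bibitem{WJD} N. Whiteley, M. W. Jones and A. P. F. Domanski. The infinite Viterbi alignment and decay-convexity. arXiv:1810.04115.
\bibitem{Widman} K.-O. Widman. H\"older continuity of solutions of elliptic systems. {\it Manuscripta Math.} 5, 1971.
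\bibitem{Young} L. C. Young. An inequality of the H\"older type, connected with Stieltjes integration. {\it Acta Math.} 67, 1936.
\end{thebibliography}

\section{Appendix}

Constants $c,C$ do not depend on $N$. When $j$ is fixed we write $\tau=\tau_j$ and $\eps=\eps_j$, so that $\tau_{j-1}=\tau^2$. A quantity is {\it negligible} if it is $\Op(N^{-q})$ for every $q$.

\subsection{Proof of Lemma~\ref{lem:frozen}}

By hypercontractivity, all $L^q$ norms with $q<\infty$ are equivalent on Gaussian polynomials of bounded degree and their $L^2$ limits \cite[Chapter 5]{Janson}. Consider a time-stationary sequence of such variables, smooth in $(x,y)$. Call it {\it local at scale $\delta$} if it and each of its parameter derivatives are $O(1)$ in $L^2$ and, for $r\ge1$, lie within $O(e^{-cr})$ in $L^2$ of their conditional expectations given the noises at distance at most $r\delta$. The joint cumulants of such a sequence at times of diameter $\Delta$ are $O(e^{-c\Delta/\delta})$, as one sees by splitting the times at the largest gap.

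We prove by induction that $\eta^j$ is centered, depends only on $v$ and $w^{<j}$, is local at scale $\tau_{j-1}$, and satisfies
\begin{equation}\label{lrv}
\int\Cov(\xi^j_0,\xi^j_t)\,dt=\tau_j^{-2}\big(\cI_j+O(\tau_j)\big).
\end{equation}
For $j=1$ this is the definition of Fisher information. Assume it for $j$.

{\it The kernel.} Replace $e$ by $\cI_j^{1/2}e$ and $\pi$ by $\cI_j^{-1/2}\pi$. Then $\cI_j=\Id$, $Q_j(x^j,y)=S^2$, and the noise in the first equation of \eqref{frozen} has intensity $S_0^2$. Along an eigenvector of $S$ with eigenvalue $s$, the characteristic roots $\mu^{\pm1}$ satisfy $\mu+\mu^{-1}-2=(s/N\tau)^2$. Hence
\begin{equation}\label{green}
(e/\tau,\pi)=\mathcal{G}*(\sigma_j\omega^j/\tau,\,-\xi^j),
\end{equation}
where $\mathcal{G}$ is an analytic function of $S$. This kernel and its parameter derivatives are {\it profiles}: they vanish at infinity, and their total variation over $|t|\ge r$ is $O(e^{-cr/\tau})$ for all $r\ge0$. Away from its jump at the origin, $\mathcal{G}$ differs from the kernel of the corresponding differential equation by $O((N\tau)^{-1}e^{-c|t|/\tau})$, and $(N\tau)^{-1}\le\tau$.

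{\it Second moments.} The covariance of $\xi^j$ at lag $r$ is $O(\tau^{-4}e^{-c|r|/\tau^2})$, and $\xi^j$ is independent of $\omega^j$. By \eqref{green}, $(e/\eps,\eps\pi)$ is therefore local at scale $\tau$, and so is $\eta^{j+1}$. Shifting a profile by $r$ changes it by $O(|r|)$ in $L^1$. Together with \eqref{lrv}, this gives the following comparison.
\begin{equation}\label{white}
\parbox{0.86\textwidth}{Replacing $\xi^j$ by white noise of intensity $\tau^{-2}\cI_j$ changes the covariances of $(e/\eps,\eps\pi)$ at lag $t$ by $O(\tau e^{-c|t|/\tau})$.}
\end{equation}
Passing to continuous time makes an error of the same size. With $\tau$ as the unit of time, the resulting spectral density of $\eps\pi$ is
\[
f(\lambda)=(\lambda^2+S^2)^{-1}(\lambda^2+S_0^2)(\lambda^2+S^2)^{-1}.
\]
When $S=S_0$, that of $e/\eps$ is $S^2(\lambda^2+S^2)^{-1}$. The latter gives covariance $S/2$, which is $\Sigma_j$ in the original coordinates. Next,
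\[
-\frac1{4\pi}\int\tr\big(\partial_y(S^2)f\big)d\lambda
=\partial_y\frac1{4\pi}\int\tr\big((\lambda^2+S^2)^{-1}(S_0^2-S^2)\big)d\lambda
=\partial_y\tfrac14\tr\big(S^{-1}S_0^2-S\big).
\]
Adding $\partial_y\frac12\tr S$ gives $\nabla V_{j+1}$, which proves \eqref{mean}.

{\it The next information matrix.} The fourth cumulants of $\eps\pi$ are $O(\eps^4\tau^{-8}\cdot\tau\cdot\tau^6)=O(\tau)$, with exponential decay on the scale $\tau$. Up to $O(\tau)$ we may thus compute fourth moments as for a Gaussian process. Let $S=S_0=\mathrm{diag}(s_b)$ and $A=\partial_yS[a]$, so that $\partial_y(S^2)[a]$ has entries $(s_b+s_c)A_{bc}$. Up to $O(\tau)$, the quantity $\tau\int\Cov(a\cdot\xi^{j+1}_0,a\cdot\xi^{j+1}_t)\,dt$ equals
\[
\frac1{4\pi}\int\tr\Big(\big(\partial_y(S^2)[a]f\big)^2\Big)d\lambda
=\frac14\sum_{b,c}\frac{s_b+s_c}{s_bs_c}A_{bc}^2=a^T\cI_{j+1}a .
\]
This is \eqref{lrv} for $j+1$.

Locality gives \eqref{noise} in $L^2$, hence in every $L^q$, for all parameter derivatives. Sobolev embedding in $(x,y)$ and a union bound over times and intervals finish the proof. \qed

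\subsection{Proof of Proposition~\ref{prop}}

The paths in question depend on all the data, so we argue pathwise from \eqref{noise}. We use a discrete borderline form of Young's estimate \cite{Young}.

\begin{lemma}\label{lem:young}
Let $f_t(\theta)$ be $C^1$ on a convex set, with $|\int_{I'}\partial_\theta f_t(\theta)|\le A|I'|^{1/2}$ for all $\theta$ and all intervals $I'\subset I\subset[0,1]$. If $\theta_t$ has H\"older constant $H$ on $I$, then for every $\theta$
\[
\Big|\int_I\big(f_t(\theta_t)-f_t(\theta)\big)\Big|\le CA\Big(|I|^{1/2}\max_I|\theta_t-\theta|+H|I|\log N\Big).
\]
\end{lemma}
\begin{proof}
Put $\Phi([a,b))=\int_{[a,b)}f_t(\theta_a)$. The first term bounds $\Phi(I)-\int_If_t(\theta)$. Bisecting an interval $I'$ changes the sum of $\Phi$ over the pieces by at most $AH|I'|$. After $O(\log N)$ generations all pieces are single points, and the sum is $\int_If_t(\theta_t)$.
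\end{proof}

Statement $(\mathrm F_1)$ holds with no error term. We prove $(\mathrm F_j)\Rightarrow(\mathrm A_j)\Rightarrow(\mathrm L_j)\Rightarrow(\mathrm F_{j+1})$, using all earlier statements. With overwhelming probability, times near a $\rho$-interior time are $\rho/2$-interior, so the earlier statements apply at those times.

\medskip\noindent{\bf Proof of $(\mathrm A_j)$.}
In this part write $y=x^j$ and $T(y)=\frac12\int\|\dot y-g_j\|^2_{Q_j^{-1}}$, with $x^{j+1}$ fixed. Let $\tX$ interpolate $X^j$ linearly on a mesh of size $\tau$. Then $\tX-X^j\prec\eps$, and the slope of $\tX$ is $\Op(1/\eps)$. Put
\[
\cE(I)=\int_I\big(|\dot y|^2+\tau^{-2}|y-\tX|^2\big).
\]
For an interval $I$ of interior times, let $I^+$ be $I$ enlarged by $\tau$ on each side, and let $\ell=|I^+|/\tau$. Let $\chi$ be the trapezoid equal to $1$ on $I$ and $0$ outside $I^+$, and put $D=\chi(y-\tX)$. The paths $y-\lambda D$, $0\le\lambda\le1$, are feasible.

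On $I$ we have $y-D=\tX$. By (H1), therefore, $T(y)-T(y-D)$ is at least
\begin{equation}\label{kin}
c\int_I|\dot y|^2-C\cE(I^+\setminus I)-\Op(\ell).
\end{equation}
Under (M), $T'(y)D$ has the same lower bound. Indeed, on $I$ its integrand is
\[
p^T\big(Q_j-\tfrac12\partial_jQ_j[y-\tX]\big)p+\Op(|p|/\eps),\qquad p=p^j .
\]

We will use hole filling \cite{Widman}. Suppose $B\ge1$ and $\cE(I)\le C\cE(I^+\setminus I)+\Op(B\ell)$ for all $I$ near $t$. Then $\cE(I)\le\frac C{C+1}\cE(I^+)+\Op(B\ell)$. Iterating $\log^2N$ times and using $\cE\le CN^2$ gives $\cE(I)\prec B$ when $|I|=\tau$.

{\it Step 1: a crude bound.} Fix all other blocks. At interior times, $J-T$ is the integral of a function of $y_t$ with Lipschitz constant $\Op(\tau^{-2})$. This follows from $(\mathrm A_{j-1})$, or from $z_t\prec1$ if $j=1$. Optimality and \eqref{kin} give the hole-filling inequality with $B=1/\tau$. Thus
\begin{equation}\label{crude}
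\cE(I)\prec1/\tau\quad\text{when }|I|=\tau ,
\end{equation}
and every $y-\lambda D$ has H\"older constant $\Op(1/\eps)$ near each interior time.

{\it Step 2: the mean force.} Take any $(j-1)$-optimal path with $j$th block $y-\lambda D$. By $(\mathrm F_j)$, \eqref{noise} and Lemma~\ref{lem:young} with $H\prec1/\eps$,
\begin{equation}\label{avg}
\int_{I'}\big(F^j-\tau^{-2}\nabla V_j(X,y-\lambda D)\big)\prec1/\eps\qquad\text{whenever }|I'|\le\tau .
\end{equation}
Cut $I^+$ into intervals of length about $\tau$ and sum by parts on each. With Cauchy-Schwarz this gives
\begin{equation}\label{tested}
\int D\cdot\big(F^j-\tau^{-2}\nabla V_j(X,y-\lambda D)\big)\prec\frac1\eps\int\Big(\frac{|D|}\tau+|\dot D|\Big)\prec\ell+\big(\ell\,\cE(I^+)\big)^{1/2}.
\end{equation}
For any fixed $\delta>0$, the left side is thus at most $\delta\cE(I^+)+\Op(\ell)$ in absolute value.

{\it Step 3: the sharp bound.} Under (M), use $J'(x)D\le0$ and \eqref{tested} with $\lambda=0$. The terms $U_i$ with $i\ge j$ contribute $O(\ell)$, and
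\[
\tau^{-2}\int D\cdot\nabla V_j(X,y)\ge c\tau^{-2}\int_I|y-\tX|^2-\Op(\ell).
\]
With \eqref{kin} and a small $\delta$, this is the hole-filling inequality with $B=1$.

For a minimizer, let $m(\lambda)$ be the minimum of $J-T$ over feasible $x^{<j}$ when the $j$th block is $y-\lambda D$. The function $m$ is Lipschitz. Where it is differentiable, its derivative is $-\int D\cdot F^j+O(\ell)$, evaluated at any minimizing path, and such a path is $(j-1)$-optimal. Since $T(y)+m(0)\le T(y-D)+m(1)$, integrating \eqref{tested} over $\lambda$ yields
\begin{equation}\label{compare}
T(y)-T(y-D)+\tau^{-2}\int_{I^+}\big(V_j(X,y)-V_j(X,y-D)\big)\le\Op\Big(\ell+\big(\ell\,\cE(I^+)\big)^{1/2}\Big).
\end{equation}
As $V_j(X,y)$ is comparable to $|y-X^j|^2$, we again obtain the hole-filling inequality with $B=1$.

In both cases $\cE(I)\prec1$ when $|I|=\tau$. Hence $y-X^j\prec\eps$, and $y$ has H\"older constant $\Op(1)$ near $t$. In particular $y$ is off the boundary, so \eqref{EL} holds. By \eqref{avg} and $\int_I|G^j|\prec1$, the oscillation of $p^j$ on $I$ is $\Op(1/\eps)$. So is its root mean square. Therefore $p^j\prec1/\eps$.

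\medskip\noindent{\bf Proof of $(\mathrm L_j)$.}
By \eqref{model}, \eqref{EL}, $(\mathrm A_j)$, and $(\mathrm F_j)$ with H\"older constant $\Op(1)$, the pair $(X^j-x^j,p^j)$ solves \eqref{frozen} near $t$, with parameters $(\bx,y)$ and the additional forcing terms
\[
r_1=\big(\sigma_j(X)-\sigma_j(\bx)\big)\omega^j+\Op(H),\qquad
r_2=\tau^{-2}\big(\eta^j(X,x^j)-\eta^j(\bx,\bx^j)\big)+\Op(1/\tau).
\]
By Lemma~\ref{lem:young}, for intervals near $t$,
\[
\int_Ir_1/\tau\prec H|I|^{1/2}/\eps,\qquad\int_Ir_2\prec|I|^{1/2}/\eps .
\]
Subtract the solution of \eqref{frozen}. In the normalization of \eqref{green}, the difference is $\mathcal{G}*(r_1/\tau,r_2)$, with the forcing restricted to the window, plus a homogeneous solution. The latter is polynomially bounded at the ends of the window and decays inward on the scale $\tau$, so it is negligible on a smaller window. The convolution is $\Op(H)$ by summation by parts, since $\mathcal{G}$ is a profile. The H\"older bound follows by integrating the second equation for the difference.

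\medskip\noindent{\bf Proof of $(\mathrm F_{j+1})$.}
Apply $(\mathrm L_j)$ with $\bx=X_t$ and $y=x^{j+1}_t$. Multiply \eqref{force} by $\tau=\tau_{j+1}^2$. Both $p^j$ and $\pi^j$ are $\Op(1/\eps)$, so replacing the first by the second costs $\Op(H\eps)$. Dropping the drift term and replacing $x_t^{\le j}$ by $X_t^{\le j}$ cost $\Op(\eps)$. Now use \eqref{mean}, the definition of $\eta^{j+1}$, and $\eps=\tau_{j+1}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Part (i) is $(\mathrm A_j)$. By $(\mathrm A_{j+1})$ and $(\mathrm L_j)$ with $H\prec\eps_{j+1}/\eps_j$ (for $j=L$, by $(\mathrm L_L)$ alone), at interior times
\begin{equation}\label{expansion}
X^j_t-\hx^j_t=e^j_t(\bx)+\Op(\eps_j\eps_{j+1})\qquad\text{whenever }\bx-X_t\prec\eps_j .
\end{equation}
Take for $\bx$ the state at time $t-\tau_j\log^2N$. By locality, the field $e^j_t(\cdot)$ is independent of $\bx$ up to a negligible error. Lemma~\ref{lem:frozen} now gives the first equality in (ii).

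For the second equality we show that $\xi^j$ approximates the exact score of the data with respect to the path $X^j$. The use of Gaussian integration by parts to prove efficiency of a filter is due to Picard \cite{Picard91}; here it is applied recursively.

\medskip\noindent{\bf Setting.}
Let $t_0=t-\eps_L$ and work on the event $\{X_{t_0}\in\operatorname{supp}\psi\}$. With overwhelming probability, all times within $\eps_L$ of $t$ are then $\rho$-interior for some fixed $\rho$. Let $\cZ_j$ be the $\sigma$-field generated by $z$, the path $X^{>j}$, and $X_{[0,t_0]}$.

Let $\mathcal{L}_j$ be the conditional density of $z$ given $X^{\ge j}$ and $X_{[0,t_0]}$. After time $t_0$ it depends on $X^{\ge j}$ only through $X^j$, and for fixed $N$ it is bounded with bounded derivatives. For $s>t_0$ put $\Xi^j_s=N\nabla_{X^j_s}\log\mathcal{L}_j$. This is a conditional expectation of the score of the complete data, so its moments grow at most polynomially in $N$. The same is true of all other variables below, where arguments of $\xi^j$ are projected onto $\cB$ if necessary. Bounds $\Op(\cdot)$ are therefore preserved by conditional expectation.

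Write $\xi^j(X)$ for the sequence $\xi^j_s(X_s)$. We prove the following by induction, for every $C$.
\begin{enumerate}
\item[$(\mathrm S_j)$] Let $I$ have length at most $\tau_{j-1}$ and lie within $C\tau_L\log^2N$ of $t$. Let the sequence $d$ be a function of $X^{\ge j}$ with $|d|\le1$. Then $\int_Id\cdot(\Xi^j-\xi^j(X))\prec\tau_j$, with probability bounds that do not depend on $I$ or $d$.
\end{enumerate}
Since $\Xi^1=\xi^1(X)$, $(\mathrm S_1)$ holds. Assume $(\mathrm S_j)$ and fix a time $s_0$ within $C\tau_L\log^2N$ of $t$.

Let $x^\circ$ be a $\cZ_j$-measurable $j$-optimal path whose later blocks are the projections of $X^{>j}$ onto the box. Let $p$ be its $j$th momentum. Let $\bx$ be $x^\circ_{s_0}$ rounded to a grid of mesh $1/N$ in $\cB$. Then $\bx$ is $\cZ_j$-measurable and $\bx-X_{s_0}\prec\eps$. It takes polynomially many values, so by a union bound we may treat it as deterministic when estimating random sums.

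Write $\bar\sigma,\bar Q,\bar\cI,\xi,e,\pi$ for the objects of block $j$ frozen at $\bx$. Put $\sigma=\sigma_j(X)$, $\omega=\omega^j$ and $P=\bar\sigma^{-1}\omega$. Then
\begin{equation}\label{lin}
\dot e=\bar Q(P-\pi),\qquad\pi'=-\tau^{-2}\bar\cI e-\xi .
\end{equation}
By $(\mathrm L_j)$, near $s_0$ the difference $p-\pi$ is $\Op(1)$ and has H\"older constant $\Op(1/\eps)$.

\medskip\noindent{\bf Step 1: integration by parts.}
Perturb $X^{j+1}$ by a $\cZ_j$-measurable sequence $d$, and $\omega$ by a sequence $u$, both vanishing up to $t_0$. Let $u_s$ be a smooth function of the $\omega_r$ with $r<s$, of polynomial growth together with its derivatives, with $\cZ_j$-measurable parameters. The first-order perturbation $D$ of $X^j$ solves
\[
\dot D=\partial g_j[D,d]+\partial\sigma_j[D,d]\,\omega+\sigma u .
\]
Given $\cZ_j$, the density of $w^j$ from time $t_0$ on is proportional to the Gaussian density times $\mathcal{L}_j$. The field $u$ has zero divergence. So for $d=0$ and $Y$ affine in $\omega$,
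\begin{equation}\label{ibp}
\E[\partial_uY|\cZ_j]=\E\Big[Y\Big(\int u\cdot\omega-\int D\cdot\Xi^j\Big)\Big|\cZ_j\Big].
\end{equation}
Also, $\mathcal{L}_{j+1}$ is the Gaussian average of $\mathcal{L}_j$ over $w^j$. Differentiating that average in the direction $d$ and adding \eqref{ibp} with $Y=1$ gives
\begin{equation}\label{fisher}
\int d\cdot\Xi^{j+1}=-\E\Big[\int u\cdot\omega-\int D\cdot\Xi^j\Big|\cZ_j\Big].
\end{equation}

We choose $u$ so that $D$ follows a target $\beta$. Put $b=\partial_{j+1}\sigma_j(\bx)[d]\,\omega$. There are two cases, each with its own size $\alpha$.
\begin{enumerate}
\item[1.] $d=0$, and $\beta$ is a profile centered near $s_0$, determined by $\bx$, and set to zero at distances beyond $\tau\log^2N$. Put $\alpha=1$.
\item[2.] $d$ is a function of $X^{>j}$, supported in $[s_0,s_0+\tau)$, with $|d|\le1$. Here $\beta_s=\int_{r<s}\varphi((s-r)/\tau)\,b_r$, where $\varphi$ is smooth, equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Put $\alpha=\eps$.
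\end{enumerate}
In Case 2, $\beta\prec\eps$ has H\"older constant $\Op(1)$, and $\dot\beta-b\prec1/\eps$ depends only on earlier values of $\omega$. In both cases let $\zeta=D-\beta$ and
\[
u=\bar\sigma^{-1}(\dot\beta-b)-\tau^{-1}\sigma^{-1}\zeta .
\]
Then
\[
\dot\zeta=-\zeta/\tau+\partial g_j[\zeta+\beta,d]+\big(\partial\sigma_j[\zeta+\beta,d]\,\omega-b\big)+(\sigma\bar\sigma^{-1}-\Id)(\dot\beta-b).
\]
The terms not involving $\zeta$ are supported near $s_0$. They consist of a drift of total mass $\Op(\alpha\eps)$ and a martingale increment with coefficient $\Op(\alpha)$. Stop them when they exceed $N^\kappa$ times these bounds, and apply variation of constants and Burkholder's inequality. The terms $\partial_jg_j[\zeta]$ and $\partial_j\sigma_j[\zeta]\omega$ contribute $O(\eps)\sup_s\|\zeta_s\|_{L^q}$ and are absorbed. Hence $\zeta\prec\alpha\eps$. After the forcing ends, the moments of $\zeta$ decay exponentially on the scale $\tau$, so $\zeta$ is negligible except near $s_0$.

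We claim that
\begin{equation}\label{score}
\int u\cdot\omega-\int D\cdot\Xi^j=\int(\dot\beta-b)\cdot P-\int\beta\cdot\xi+\Op(\alpha).
\end{equation}
The error consists of five terms, each of which is $\Op(\alpha)$:
\begin{itemize}
\item $\tau^{-1}\int\sigma^{-1}\zeta\cdot\omega$, by Burkholder's inequality;
\item $\int D\cdot(\Xi^j-\xi^j(X))$, by $(\mathrm S_j)$ on $\Op(1/\tau)$ intervals, since for fixed $\bx$ the sequence $D\prec\alpha$ is a function of $X^{\ge j}$;
\item $\int\zeta\cdot(\xi^j(X)-\xi)$, since $\xi^j(X)-\xi\prec\eps\tau^{-2}$ near $s_0$;
\item $\int\zeta\cdot\xi$, since for fixed $\bx$ the sequence $\xi$ is independent of $\zeta$, and the conditional variance is at most $C\tau^{-2}\int|\zeta|^2$;
\item $\int\beta\cdot(\xi^j(X)-\xi)$. Lemma~\ref{lem:young} gives $\int_I(\xi^j(X)-\xi)\prec|I|^{1/2}/\eps$ near $s_0$. Sum by parts in Case 1, and apply Lemma~\ref{lem:young} again in Case 2.
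\end{itemize}

\noindent{\bf Step 2: posterior moments.}
For a profile $\beta$, \eqref{lin} and summation by parts give
\[
\cN(\beta):=\int(\dot\beta\cdot P-\beta\cdot\xi)=\int\big(-(\bar Q^{-1}\dot\beta)'+\tau^{-2}\bar\cI\beta\big)\cdot e .
\]
The Green function of the operator on the right, divided by $\tau$, is a profile. So is the difference quotient of the Green function. Hence each component of $e_s/\tau$, and of $P_s-\pi_s=\bar Q^{-1}\dot e_s$, equals $\cN(\beta)$ for a profile centered at $s$. Truncating the profile has a negligible effect.

Apply \eqref{ibp} and \eqref{score} in Case 1, first with $Y=1$ and then with $Y=\int f\cdot\omega$. Here $f$ is determined by $\bx$ and $X^{>j}$, and $\int|f|^2\le B^2$ for a deterministic $B$. The part $\tau^{-1}\sigma^{-1}\zeta$ of $u$ contributes $\Op(B)$ to $\partial_uY$. For $s$ near $s_0$ we obtain
\begin{equation}\label{post}
\E[e_s|\cZ_j]\prec\tau,\qquad \E[P_s|\cZ_j]=p_s+\Op(1),\qquad \E[Ye_s|\cZ_j]=\bar\E[Ye_s]+\Op(\tau B).
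\end{equation}
Here $\bar\E$ is expectation over the noises with $\bx$ and $X^{>j}$ treated as constants.

We also need
\begin{equation}\label{orth}
\bar\E\big[(P_s-\pi_s)\pi_s^T\big]=O(1).
\end{equation}
By \eqref{lin}, $\pi$ is a linear functional of $\dot\xi+\tau^{-2}\bar\cI\bar QP$. If $\xi$ were white with intensity $\tau^{-2}\bar\cI$, this sequence would be uncorrelated with every $\cN(\beta)$. Indeed, after testing it against a sequence $\phi$, the covariance would be $\tau^{-2}\int(\phi'\cdot\bar\cI\beta+\phi\cdot\bar\cI\dot\beta)=0$. The left side of \eqref{orth} would then vanish. Returning to the actual $\xi$ leaves $\bar\E[P_s\pi_s^T]$ unchanged, and by \eqref{white} changes $\bar\E[\pi_s\pi_s^T]$ by $O(1)$.

\medskip\noindent{\bf Step 3: proof of $(\mathrm S_{j+1})$, for $j<L$.}
By \eqref{fisher} and \eqref{score} in Case 2,
\[
\int d\cdot\Xi^{j+1}=\E[M|\cZ_j]+\Op(\eps),\qquad M=\int\beta\cdot\xi-\int(\dot\beta-b)\cdot P,
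\]
and $\bar\E M=0$. Using \eqref{lin} and summing by parts,
\[
M=\int b\cdot\pi+\int Y_s\cdot e_s,\qquad Y=\bar Q^{-1}(\dot\beta-b)'-\tau^{-2}\bar\cI\beta .
\]
Since $\varphi$ is constant near $0$, each $Y_s$ is linear in $\omega$ with $B=O(\eps\tau^{-2})$. It vanishes outside an interval of length $O(\tau)$. Write $b_s=A_sP_s$ with $A_s=\partial_{j+1}\sigma_j(\bx)[d_s]\,\bar\sigma$. By \eqref{post}, $\bar\E M=0$ and \eqref{orth},
\[
\E\Big[\int Y\cdot e\Big|\cZ_j\Big]=-\bar\E\int b\cdot\pi+\Op(\eps)=-\bar\E\int A\pi\cdot\pi+\Op(\eps).
\]
For the other term, Lemma~\ref{lem:young} and the bounds on $p-\pi$ give $\int b\cdot(\pi-p)\prec\eps$. Since $A$ and $p$ are $\cZ_j$-measurable, \eqref{post} yields
\[
\E\Big[\int b\cdot\pi\Big|\cZ_j\Big]=\int Ap\cdot p+\Op(\eps)=\int A\pi\cdot\pi+\Op(\eps).
\]
Now $A_s+A_s^T=\partial_{j+1}Q_j(\bx)[d_s]$. By the definition of $\xi^{j+1}$, the last two displays add up to
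\[
\int d\cdot\Xi^{j+1}=\int d\cdot\xi^{j+1}(\bx)+\Op(\eps).
\]
On the support of $d$ we have $\xi^{j+1}(\bx)-\xi^{j+1}(X)\prec\eps/\tau$. As $\eps=\tau_{j+1}$, this proves $(\mathrm S_{j+1})$. In particular, \eqref{post} holds for every $j\le L$.

\medskip\noindent{\bf Step 4: conclusion.}
Take $s_0=t$. By $(\mathrm L_j)$, $X^j_t-x^{\circ j}_t=e_t+\Op(\tau)$, so \eqref{post} gives $\E[X^j_t|\cZ_j]=x^{\circ j}_t+\Op(\tau)$. Comparing with \eqref{expansion},
\begin{equation}\label{oracle}
\E[X^j_t|\cZ_j]-\hx^j_t\prec\eps_j\eps_{j+1}\qquad\text{on }\{X_{t_0}\in\operatorname{supp}\psi\}.
\end{equation}
Let $\theta$ be any estimator and put $\Delta=\theta-a\cdot\hx^j_t$. By part (i), clipping $\Delta$ to $[-N^\kappa\eps,N^\kappa\eps]$ increases $\mathcal{R}(\theta)$ by at most $o(1)$. After clipping,
\[
\mathcal{R}(\theta)\ge\mathcal{R}(a\cdot\hx^j_t)-2\tau^{-1}\E\big[\psi(X_t)\,\Delta\;a\cdot(X^j_t-\hx^j_t)\big].
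\]
Replacing $\psi(X_t)$ by $\psi(X_{t_0})$ changes the last term by $O(N^{2\kappa}\eps_L^{1/2})$. Conditioning on $\cZ_j$ and using \eqref{oracle} bounds what remains by $O(N^{2\kappa}\eps_{j+1})$. For small $\kappa$ both tend to zero, uniformly in $\theta$. \qed

\subsection{Proof of Theorem~\ref{thm:nec}}

We begin with (b). For blocks $i\le j$, the function $W$ changes only $G^i$, and by $O(\tau_j^{-1})$. So Proposition~\ref{prop} holds for these blocks. Statement $(\mathrm F_{j+1})$ holds with $V_{j+1}$ replaced by
\[
\widetilde V(x,y)=V_{j+1}(x,y)+W(x^{\le j},y).
\]
If $\partial_{j+1}W\equiv0$, the gradient in $y$ is unchanged and all the proofs above apply.

Otherwise, since $V_{j+1}$ vanishes to second order at $y=x^{j+1}$, there are a small vector $a$ and $r,c>0$ such that, whenever $|x-x_*|\le2r$, the points $x$ and $x^{j+1}+a$ are interior to their boxes and
\[
\widetilde V(x,x^{j+1}+a)\le\widetilde V(x,x^{j+1})-c .
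\]
Suppose $|X_t-x_*|\le r$ on the fixed interval $I$. Let $\tau=\tau_{j+1}$ and $y=\hx^{j+1}$, and replace $\tX$ by $\tX+a$. The derivations of \eqref{kin}, \eqref{crude} and \eqref{compare} did not use positivity of the divergence or closeness of $\tX$ to the true block, so they remain valid with $\widetilde V$. Here $\ell=O(1/\tau)$, $\cE(I^+)\prec\tau^{-2}$, and $T(y-D)-T(y)\le\Op(1/\tau)$. Multiplying \eqref{compare} by $\tau^2$ gives
\[
\int_I\widetilde V(X,y)\le\int_I\widetilde V(X,X^{j+1}+a)+\Op(\tau^{1/2})\le\int_I\widetilde V(X,X^{j+1})-c|I|+\Op(\tau^{1/2}).
\]
Since $\widetilde V$ is Lipschitz, $\int_I|y-X^{j+1}|\ge c'|I|$ with overwhelming probability.

For (a), use the same argument with $\tau=\tau_1$, moving all blocks at once. Now $y=\hx$, $T$ is the whole process residual term of $K$, and
\[
\widetilde V(x,y)=V_1(x,y^1)+\tfrac12\log\det Q(y).
\]
The bound \eqref{kin} uses only (H1). The integrand of $K-T$ has Lipschitz constant $\Op(N)=\Op(\tau^{-2})$, which gives \eqref{crude}. Then $(\mathrm F_1)$ gives \eqref{compare}, with no inner minimization. Finally, $\nabla_y\widetilde V(x_*,x_*)=\frac12\nabla\log\det Q(x_*)\ne0$, so a vector $a$ as above exists. \qed

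\end{document}
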